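# Learning FENet at the Minimax Rate: Length-Free Generalization Bounds for Change-Point Detection in Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional embedding neural network (FENet) of Xu et al. [2026] learns from $N$ labelled examples whether a series of $T$ curves contains a change in mean. Its generalization bound requires $N\gg T^3\ln T$ and guarantees the accuracy of the functional CUSUM (FCUSUM) test. We give a learning rule for the same network class whose estimation error does not depend on $T$. The rule competes with FCUSUM under every distribution. Under weakly dependent noise and regularity conditions, it also competes with the optimal invariant classifier of the corresponding Gaussian model. Its excess risk over that classifier is at most $N^{-a+o(1)}$ plus a term that vanishes as $T\to\infty$, where

$$a=\min\Big\{\frac23,\ \frac{4\beta+1}{4\beta+2}\Big\}>\frac12$$

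and $\beta>0$ is the smoothness of the jumps. Multiple change points are allowed, and the laws of the noise and of the changes are unknown. We prove that the exponent $a$ is optimal, that no uniform rate exists for $\beta=0$, and that unrestricted empirical risk minimization can fail until $N$ is of order $T^3$.

## 1 Introduction

A supervised change-point detector is trained on series that someone has already labelled, and labels are expensive. In the server monitoring study of Xu et al. [2026], for example, windows of daily traffic curves were annotated by hand. It is therefore important to know how many labelled series a detector needs and what accuracy they can deliver.

Classical tests for functional time series either use principal components [Berkes et al., 2009] or take the norm of a functional CUSUM process [Aue et al., 2018]. Xu et al. [2026] show that the second test belongs to a class $\mathcal H_{1,T-1}$ of one-hidden-layer networks acting on the Gram matrix of the curves. Their main result, Theorem 2, bounds the misclassification risk of the empirical risk minimizer (ERM). With probability $1-\varphi$,

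$$R(h_{ERM})\le 2e^{-2K/\lambda_1}+C\sqrt{\frac{T^3\ln T\ln N+\ln(1/\varphi)}{N}}.\tag{1}$$

The first term is their large-$T$ bound on the risk of FCUSUM with threshold $K^2$. The second makes the bound vacuous unless $N\gg T^3\ln T$.

Other guarantees for neural change-point classifiers have the same form. Li et al. [2024], who introduced the approach for scalar series, obtain complexity $T\ln^2T$ by pruning. Xu et al. [2026] obtain $T^2\ln T$ for a convolutional FENet. Xu and Fryzlewicz [2026] compare a convolutional network with three fixed statistics. In all these results the estimation term is a VC bound, which decays no faster than $N^{-1/2}$.

Faster rates are known for other problems of path classification. The closest is due to Gadat et al. [2020], who classify two fixed, separated signals in white noise. Ella-Mintsa [2026] treats diffusions. In our problem one class is an unknown infinite-dimensional mixture over the number, positions and shapes of the changes.

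Our proofs use three established ideas. Gaussian mixtures can be covered through their moments [Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020]. Functions of bounded variation have sparse Haar coefficients [Donoho and Johnstone, 1998]. Plug-in classifiers can have fast rates [Audibert and Tsybakov, 2007].

Two further ingredients are needed. The cited entropy bounds grow exponentially with the dimension, and we prove one that is dimension-free. The standard comparison inequality with margin exponent one turns an $L^2$ error $\delta$ into excess risk $\delta^{4/3}$, and we obtain $\delta^{2-o(1)}$. Chen and Wu [2026] prove inequalities of a similar kind for posterior means.

The contributions are as follows.

1. We construct a rule with values in $\mathcal H_{1,T-1}$ that matches the best FCUSUM test without the term $T^3\ln T\ln N$. It also matches the optimal invariant classifier at rate $N^{-a+o(1)}$ (Theorem 1).
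2. For Gaussian noise with known covariance, we obtain this rate for every $T$, with no remainder (Theorem 2).
3. We prove matching lower bounds (Theorem 3), and we show that the factor $T^3$ cannot be removed for arbitrary empirical risk minimizers (Theorem 4).

Section 2 describes the model and the rule. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

Let $\mathbb H$ be $L^2[0,1]$ or a closed subspace of it, of known dimension $d\le\infty$, with norm $\|\cdot\|$. For arrays $z=(z_{kl})$, we write $\|z\|_2$ for the Euclidean norm, $\mathbf e_{kl}$ for the unit arrays and $\gamma$ for the standard Gaussian measure. A bar over a series denotes its time average.

### 2.1 Functional Time Series and the FENet Class

We observe

$$X_t=\mu_t+\epsilon_t\in\mathbb H,\qquad t=1,\dots,T.$$

The mean sequence $\mu$ is random and independent of the stationary noise $\epsilon$. Its law, the *prior*, is unknown and may depend on $T$. The label is $Y=\mathbb I\{\mu\text{ is not constant}\}$, and $R(h)=\mathbb P(h(X)\ne Y)$. The training data are $N$ independent copies of $(X,Y)$.

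Put

$$M_t(X)=\frac1T\Big\|\sum_{j\le t}(X_j-\bar X)\Big\|^2,\qquad Q(X)=\frac1T\sum_{t<T}M_t(X).$$

The FCUSUM classifier is $h_\lambda=\mathbb I\{\max_tM_t>\lambda\}$, for $\lambda>0$.

The FENet embedding is $\tilde{\mathbf x}=(\mathbf S_X\mathbf v_t)_{t<T}$, where $\mathbf S_X=(\langle X_i,X_j\rangle)_{i,j}$ and $\mathbf v_t=T^{-1}(\mathbb I\{j\le t\}-t/T)_{j\le T}$. A member of $\mathcal H_{1,T-1}$ thresholds a linear combination of $T-1$ ReLU units applied to $\tilde{\mathbf x}$.

The $\mathbf v_t$ span the vectors with zero sum. Hence the inner product of any two zero-sum combinations of $X_1,\dots,X_T$ is a linear function of $\tilde{\mathbf x}$. In particular, $h_\lambda\in\mathcal H_{1,T-1}$ [Xu et al., 2026, Theorem 1].

### 2.2 The Optimal Invariant Classifier

Let $c_\epsilon=\sum_{j\in\mathbb Z}\mathbb E[\epsilon_0\otimes\epsilon_j]$ be the long-run covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_l$. The *Gaussian model* has the same prior and independent $N(0,c_\epsilon)$ noise.

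Call a classifier *invariant* if it is unchanged by adding a fixed curve to all observations and by every sign change $\phi_l\mapsto\pm\phi_l$. Our benchmark is

$$R_T^*=\text{the least risk of a measurable invariant classifier in the Gaussian model}.$$

Sign changes preserve $\mathbf S_X$. The benchmark therefore covers every function of the FENet embedding that ignores the baseline curve. This includes FCUSUM, its weighted versions, the usual principal component tests, and such networks of any size. Using a Gaussian benchmark for weakly dependent data follows the viewpoint of Müller [2011].

### 2.3 The Learning Rule

Let $I_1=\{1,\dots,T\}$. Split each interval $I_k$ with at least two points into consecutive parts $I_{2k}$ and $I_{2k+1}$ whose sizes differ by at most one. Let $\psi_k$ be a zero-sum unit vector that is supported on $I_k$ and constant on each part. These $T-1$ Haar vectors are orthonormal. When the eigenvalues are positive, define

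$$\xi_k(X)=\sum_t\psi_k(t)X_t,\qquad Z_{kl}(X)=\lambda_l^{-1/2}\langle\xi_k(X),\phi_l\rangle,\qquad\theta(\mu)=Z(\mu).$$

In the Gaussian model, $Z(X)=\theta(\mu)+G$ with $G\sim\gamma$, and $Z(X)$ determines the centred series.

For a finite measure $\nu$ on arrays, let

$$L_\nu(z)=\int e^{\langle\theta,z\rangle-\|\theta\|_2^2/2}\,d\nu(\theta),\qquad q_\nu=\frac{L_\nu}{1+L_\nu}.$$

Call $\nu$ *symmetric* if it is invariant under sign changes of the columns $\theta_{\cdot l}$. In that case $e^{\langle\theta,z\rangle}$ may be replaced by $\prod_l\cosh\langle\theta_{\cdot l},z_{\cdot l}\rangle$, so $q_\nu$ is sign-invariant.

The *base rule* for a sample of size $N$ has three steps.

1. Fix the finite family $\mathcal F_N$ of functions $q_\nu$, with $\nu$ symmetric, that is defined in Appendix A.1.
2. For each $q\in\mathcal F_N$, form the network score $g_q$ of Lemma 5. It imitates $q(Z(X))$, using eigenpairs estimated from the first curves of the input series itself.
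3. Let $\bar g_q$ be $g_q$ clipped to $[0,1]$. Choose $\hat q$ to minimize $\sum_i(Y^{(i)}-\bar g_q(X^{(i)}))^2$, and output $\mathbb I\{g_{\hat q}>1/2\}$.

The final rule adds a validation step. From the first $N'=\lfloor N/2\rfloor$ series, compute the following candidates:

- $h^{(0)}$, the output of the base rule;
- $h^{(1)}$, an ERM among the FCUSUM classifiers;
- $h^{(2)}$, an ERM in $\mathcal H_{1,T-1}$;
- $h^{(j)}$ for $3\le j\le N'$, the output of the base rule on the first $j$ series.

Let $\hat R$ be the error rate on the remaining series. Put $t_0=0$ and $t_j=2\sqrt{\ln(8j^2/\varphi)/N}$ for $j\ge1$. Our classifier $\hat h\in\mathcal H_{1,T-1}$ is the candidate that minimizes $\hat R(h^{(j)})+t_j$.

## 3 Asymptotic Properties

The first assumption is the weak dependence condition used by Xu et al. [2026], stated in the Hilbert norm.

**Assumption 1.** *We have $\epsilon_t=f(\eta_t,\eta_{t-1},\dots)$ with IID $\eta_t$ and $\mathbb E\epsilon_t=0$. For some $p>2$, $\mathbb E\|\epsilon_t\|^p<\infty$ and $\sum_j(\mathbb E\|\epsilon_t-\epsilon_t^j\|^p)^{1/p}<\infty$. Here $\epsilon_t^j$ is obtained by replacing $\eta_{t-j},\eta_{t-j-1},\dots$ with independent copies.*

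The second is customary in functional principal component analysis.

**Assumption 2.** *The eigenvalues of $c_\epsilon$ on $\mathbb H$ are positive and distinct.*

To describe the signals, put $|x|_\beta^2=\sum_ll^{2\beta}\langle x,\phi_l\rangle^2/\lambda_l$ and

$$\rho(\mu)^2=\sum_t|\mu_t-\bar\mu|_0^2,\qquad v(\mu)=\sqrt T\sum_{t<T}|\mu_{t+1}-\mu_t|_\beta .$$

Call $\mu$ *regular* if $v(\mu)\le A(1+\rho(\mu))<\infty$, and *strong* if $Q(\mu)\ge\ln T$.

**Assumption 3.** *[i] With probability at least $1-\pi_T$, where $\pi_T\to0$, the sequence $\mu$ is regular or strong. [ii] $\mathbb P(Y=0)\ge\Delta+\mathbb E[Ye^{-\rho(\mu)^2/2}]$.*

Assumption 3 covers the fixed alternatives behind (1). If the jump curves and the relative change positions have a fixed law, then $Q(\mu)/T$ has a positive limit on $\{Y=1\}$. Both parts then hold for large $T$ and any $\Delta<\mathbb P(Y=0)$, with no smoothness requirement.

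It also covers changes near or below the detection limit. Suppose there are $m$ changes, all segments have length at least $\tau T$, and each jump $x_j$ satisfies $|x_j|_\beta\le A_0|x_j|_0<\infty$. Then $\sum_j|x_j|_0^2\le4\rho^2/(\tau T)$, so $\mu$ is regular with $A=2A_0\sqrt{m/\tau}$, whatever the jump sizes. If $d<\infty$, we may always take $\beta=1/4$ and $A_0=d^{1/4}$. Any $\mu$ with $v(\mu)\le A$ is regular as well, however many changes it has. Part [ii] holds for all signals if $\mathbb P(Y=1)\le(1-\Delta)/2$.

**Theorem 1.** *Fix $\beta>0$, $A\ge1$, $\Delta,\varphi\in(0,1)$ and $\zeta\in(0,1/2)$, and let $a=\min\{2/3,(4\beta+1)/(4\beta+2)\}$. The classifier $\hat h\in\mathcal H_{1,T-1}$ uses only these constants, $d$ and the training data. For all $T,N\ge2$, each of the following bounds holds with probability at least $1-\varphi$.*

*[i] For every distribution of $(X,Y)$, with $C_0$ universal,*

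$$R(\hat h)\le\inf_\lambda R(h_\lambda)+C_0\sqrt{\frac{\ln(2/\varphi)}N},\qquad R(\hat h)\le\inf_{h\in\mathcal H_{1,T-1}}R(h)+C_0\sqrt{\frac{T^3\ln T+\ln(2/\varphi)}N}.$$

*[ii] Under Assumptions 1–3,*

$$R(\hat h)\le R_T^*+CN^\zeta\Big(N^{-a}+\frac{\ln(2/\varphi)}N\Big)+r_T.\tag{2}$$

*Here $C=C(\beta,A,\Delta,\zeta)$. The sequence $r_T$ tends to zero. It depends only on the noise law, on $(\pi_T)$ and on the fixed constants, and not on $N$ or the prior. For each $N$, the term $r_T$ can be omitted for all sufficiently large $T$, uniformly over the prior.*

Part [i] follows from validation alone. It shows that nothing is lost relative to (1). The substance is part [ii], which improves the benchmark, the dependence on $T$ and the exponent of $N$ together. For $\beta\ge1/4$ and long series, about $\delta^{-3/2}$ examples bring the risk within $\delta$ of $R_T^*$. By comparison, (1) needs more than $T^3\delta^{-2}$ examples to come within $\delta$ of FCUSUM.

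**Remark 1.** The two benchmarks can be far apart. Let $d=\infty$ and $\mathbb P(Y=1)=1/2$, and let the change be $\theta(\mu)=\rho\,\mathbf e_{1l}$, which is regular with $A=3l^\beta$. The rule $\mathbb I\{|Z_{1l}|>\rho/2\}$ gives $R_T^*\le e^{-\rho^2/8}$. However, the change moves $\max_t\sqrt{M_t}$ by at most $\rho\sqrt{\lambda_l}$, and this statistic has a continuous null limit law. The limiting risk of the best FCUSUM classifier therefore tends to $1/2$ as $l\to\infty$.

The remainder in (2) comes from Gaussian approximation, covariance estimation and network approximation. Without these steps it disappears.

**Theorem 2.** *Let the noise be IID Gaussian with known covariance and positive eigenvalues. Suppose that $\mu$ is almost surely regular and that Assumption 3[ii] holds. Then the base rule with scores $g_q=q(Z(X))$ satisfies (2) with $r_T=0$, for all $T,N\ge2$.*

The exponent cannot be improved, even for a single change.

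**Theorem 3.** *Let the noise be as in Theorem 2, and let $\beta\ge0$, $A\ge3\cdot2^\beta$ and $\Delta\le1/6$. There is a universal $c>0$ with the following property. In each case below and for every learning rule, some prior satisfying the hypotheses of Theorem 2 gives, with probability at least $1/2$,*

$$R(\hat h)-R_T^*\ge\begin{cases}cN^{-2/3},&d\ge2,\ T\ge132N^{1/3},\\ cN^{-(4\beta+1)/(4\beta+2)},&d=\infty,\ \beta\le1/4,\\ c,&d=\infty,\ \beta=0.\end{cases}$$

*The prior has balanced labels and at most one change, located in $[T/4,3T/4]$.*

For long series in $L^2[0,1]$, the minimax excess risk is therefore $N^{-a+o(1)}$. When $\beta>1/4$, the harder task is to learn where the changes occur. When $\beta<1/4$, it is to learn their shape.

Finally, some modification of ERM is necessary.

**Theorem 4.** *Let the noise be IID Gaussian with positive eigenvalues, let $d\ge T-1$, and let the prior be arbitrary. If $N\le\lfloor(T-1)/3\rfloor\,T(T-1)/2$, then almost surely $\mathcal H_{1,T-1}$ contains classifiers with zero training error and risk arbitrarily close to $\mathbb P(Y=1)$.*

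## 4 Conclusion and Discussion

The number of labelled series that FENet needs does not grow with their length. With suitable training, the network attains the optimal invariant Gaussian risk at the minimax exponent.

The result has limits. The upper and lower bounds differ by an arbitrarily small power of $N$. We give no rate for $r_T$, and our network construction may need very large $T$. The rule takes $\beta$, $A$ and $\Delta$ as inputs and, like exact ERM, is not claimed to be computationally efficient. For non-Gaussian noise, a classifier that exploits the full noise law may have risk below $R_T^*$.

## A Additional Theoretical Results and Proofs

### A.1 Additional Theoretical Results

In the upper bounds we assume that $N\ge N_0(\beta,A,\Delta,\zeta)$. For smaller $N$ the base rule outputs $0$, and the bounds hold after enlarging $C$. Constants may also depend on auxiliary exponents. Outside Lemma 5, they do not depend on $T$, $d$ or the noise law.

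Choose $0<\kappa<\min\{2\beta,1/2\}$ so that

$$a_\kappa:=\frac{1+2\kappa}{2+2\kappa}\ge a-\frac\zeta4 .$$

For $0\le\tau\le\kappa$, define

$$\|\theta\|_{(\tau)}^2=\sum_ll^\tau\Big(\sum_kk^\tau|\theta_{kl}|\Big)^2\ge\|\theta\|_2^2 .$$

Let $\theta^{>y}$ be the part of $\theta$ with $kl>y$. Since $k\sqrt l\ge\sqrt{kl}$,

$$\|\theta^{>y}\|_{(\tau)}\le y^{-(\kappa-\tau)/2}\|\theta\|_{(\kappa)}.\tag{3}$$

**Lemma 1.** *There are constants $A_1,n_1\ge1$ such that, for regular $\mu$, the array $\theta=\theta(\mu)$ satisfies $\|\theta\|_2=\rho(\mu)$ and*

$$\|\theta\|_{(\kappa)}\le A_1(1+\|\theta\|_2)<\infty.\tag{4}$$

*If (4) holds and $\|\theta\|_2\ge1$, then $\max_{kl\le n_1}|\theta_{kl}|\ge\|\theta\|_2/(2n_1)$.*

Set

$$u=4\sqrt{\ln N},\qquad\rho_0=4n_1u,\qquad V=2A_1\rho_0,\qquad n=\lceil N^{6/\kappa}\rceil,$$

and let $\Theta=\{\theta:\theta^{>n}=0,\ \|\theta\|_{(\kappa)}\le V\}$. Let $\mathcal M$ be the set of symmetric measures on $\Theta$ with mass at most $2/\Delta$.

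Let $\nu_+$ put mass $N^{-4}$ on each point $\pm u\mathbf e_{kl}\in\Theta$ with $kl\le n_1$. Since $N^{-4}e^{u^2/2}=N^4$, for every $\nu$ we have

$$\max_{kl\le n_1}|z_{kl}|\ge u\quad\Longrightarrow\quad q_{\nu+\nu_+}(z)\ge1-N^{-4}.\tag{5}$$

We also use $\mathbb P(|G_{kl}|>u)\le N^{-8}$.

Write $H^2(\nu,\nu')=\int(\sqrt{L_\nu}-\sqrt{L_{\nu'}})^2d\gamma$. This is the squared Hellinger distance between $\nu*\gamma$ and $\nu'*\gamma$. It is invariant under a common translation and subadditive under sums and integrals of measures.

**Lemma 2 (Entropy).** *For every $b>0$, all large $N$ and all $\delta\in[1/N,1]$, the set $\mathcal M$ contains a $\delta$-net for $H$ whose log-cardinality is at most $N^b\delta^{-2/(1+2\kappa)}$.*

Take such a net with $b=\zeta/4$ and $\delta^2=N^{-a_\kappa}$. Define $\mathcal F_N=\{q_{\nu+\nu_+}:\nu\text{ in the net}\}$. Then

$$N^{-1}\ln|\mathcal F_N|\le N^{\zeta/2-a}.\tag{6}$$

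**Lemma 3 (Squared error controls classification error).** *Let $\nu^\circ,\nu$ be nonzero finite symmetric measures on $\Theta$, with $L_{\nu^\circ}(0)\le1-\Delta/4$. Put $q^\circ=q_{\nu^\circ}$, $f=q_\nu-q^\circ$ and*

$$\Phi=|q^\circ-\tfrac12|\,\mathbb I\{|q^\circ-\tfrac12|\le|f|\}.$$

*For every $b>0$, we have $\int\Phi\,d\gamma\le CN^b(\int f^2d\gamma+N^{-1})$.*

**Lemma 4 (Risk of the base rule).** *Let $(X,Y)$ be defined jointly with $Z=\theta+G$, where $G\sim\gamma$ is independent of $(Y,\theta)$. Suppose that $\theta$ satisfies (4), that $\theta=0$ on $\{Y=0\}$, and that $\mathbb P(Y=0)\ge\Delta/2+\mathbb E[Ye^{-\|\theta\|_2^2/2}]$. Let $R^\circ$ be the least risk of a sign-invariant classifier based on $Z$. For any scores $g_q$, put*

$$\omega=\max_{q\in\mathcal F_N}\Big\{\mathbb E|\bar g_q(X)-q(Z)|+\mathbb P\big(\mathbb I\{g_q(X)>\tfrac12\}\ne\mathbb I\{q(Z)>\tfrac12\}\big)\Big\}.$$

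*With probability at least $1-\varphi$, the base rule has risk at most*

$$R^\circ+CN^\zeta\big(N^{-a}+N^{-1}\ln(1/\varphi)+\omega\big).$$

**Lemma 5 (Realization by FENet).** *There are scores $g_q$, $q\in\mathcal F_N$, each a linear combination of at most $T-1$ ReLU units on $\tilde{\mathbf x}$, that depend on neither the noise law nor the prior and have the following property. Under Assumptions 1–3, put $\theta=\theta(\mu)$ if $\mu$ is regular and $\theta=\rho_0\mathbf e_{11}$ otherwise. Then $G\sim\gamma$, independent of $\mu$, can be coupled with $\epsilon$ so that $\omega\le1/N$ for $T\ge T_0(N)$. The threshold $T_0(N)$ depends on the prior only through $(\pi_T)$.*

### A.2 Proofs of Theoretical Results

We use the following known results.

* **Invariance principle** [Jirak, 2013, Theorem 1.2]. Under Assumption 1, there are Brownian motions $\Gamma_T$ in $\mathbb H$ with covariance $c_\epsilon$ such that $\sup_{x\le1}\|T^{-1/2}\sum_{t\le Tx}\epsilon_t-\Gamma_T(x)\|\to0$ in probability.
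* **Universal approximation** [Leshno et al., 1993]. One-hidden-layer ReLU networks are uniformly dense in the continuous functions on any compact Euclidean set.
* **VC bounds.** In a class of VC dimension $D$, ERM has excess risk at most $C\sqrt{(D+\ln(1/\varphi))/N}$ with probability $1-\varphi$ [Shalev-Shwartz and Ben-David, 2014, Theorem 6.8]. The class $\mathcal H_{1,T-1}$ has $D=O(T^3\ln T)$ [Bartlett et al., 2019].
* **Hypercontractivity** [Nelson, 1973]. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$.
* **Packing and Fano's inequality** [Tsybakov, 2009, Chapter 2]. For $K\ge8$, there are at least $2^{K/8}$ nonzero words in $\{0,1\}^K$ at mutual Hamming distance at least $K/8$. Any test between $J$ laws with pairwise Kullback–Leibler divergence at most $D$ errs, under one of them, with probability at least $1-(D+\ln2)/\ln J$.

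**Proof of Lemma 1.** The identity $\|\theta\|_2=\rho$ is Parseval's.

For $2^j\le k<2^{j+1}$, the intervals $I_k$ are disjoint, and those that are split have size at most $2T2^{-j}$. The partial sums of $\psi_k$ vanish outside $I_k$ and are at most $\sqrt{|I_k|}/2$ in absolute value. Summation by parts gives

$$\sum_{2^j\le k<2^{j+1}}|\xi_k(\mu)|_\beta\le2^{-j/2}v(\mu).$$

By Minkowski's inequality and $\kappa\le2\beta$,

$$\|\theta\|_{(\kappa)}\le\sum_kk^\kappa|\xi_k(\mu)|_\beta\le v(\mu)\sum_{j\ge0}2^{(j+1)\kappa-j/2}.$$

The series converges because $\kappa<1/2$, and (4) follows.

Choose an integer $n_1$ with $2A_1n_1^{-\kappa/2}\le1/2$. If $\|\theta\|_2\ge1$, then (3) and (4) give $\|\theta^{>n_1}\|_2\le\|\theta\|_2/2$. The remaining part has norm at least $\|\theta\|_2/2$ and has at most $n_1^2$ coordinates. ∎

**Proof of Lemma 2.** Fix $\tau\in(0,\kappa)$ and $b\le1/10$. We prove the bound $N^{15b}\delta^{-2/(1+2\tau)}$. This suffices, because $\delta\ge1/N$ and we may take $b$ small and $\tau$ close to $\kappa$. Put $r=b\sqrt{\ln N}$.

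*Step 1: localization.* The ratio $V/r$ is constant. By (3), there is a constant integer $l_0\ge1$ with $\|\theta^{>l_0}\|_{(\tau)}\le r/2$ on $\Theta$. Cut the range of the coordinates with $kl\le l_0$ into small cubes. This partitions $\Theta$ into a constant number of cells. Each cell lies within $\|\cdot\|_{(\tau)}$-distance $r$ of a centre supported on those coordinates.

Restrict $\nu\in\mathcal M$ to a cell, normalize it, and translate the centre to the origin. The result lies in the set $\mathcal P$ of probability measures on $\{\theta^{>n}=0,\ \|\theta\|_{(\tau)}\le r\}$ that are invariant under sign changes of the columns $l>l_0$.

*Step 2: moments.* For $P\in\mathcal P$ and a multi-index $\alpha=(\alpha_{kl})$, put $x_\alpha(P)=\int\theta^\alpha dP/\sqrt{\alpha!}$. The identity

$$\int L_PL_{P'}\,d\gamma=\iint e^{\langle\theta,\theta'\rangle}\,dP\,dP'\tag{7}$$

shows that $\|L_P-L_{P'}\|_{L^2(\gamma)}=\|x(P)-x(P')\|_2$. Moreover, $x_\alpha=0$ unless $\alpha$ has even degree in every column $l>l_0$. From now on we consider only such $\alpha$, with weights

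$$W_\alpha=\prod_{l\le l_0}\prod_k(2k)^{\alpha_{kl}}\prod_{l>l_0}\prod_k(k\sqrt l)^{\alpha_{kl}}.$$

Each such monomial is a product of factors $\theta_{kl}$ with $l\le l_0$, of weight $2k$, and factors $\theta_{kl}\theta_{k'l}$ with $l>l_0$, of weight $kk'l$. These weights $w$ are at least $2$, and $\sum w^{-1-b}<\infty$. Hence

$$\sum_\alpha W_\alpha^{-1-b}\le\prod(1-w^{-1-b})^{-1}\le S$$

for a constant $S$. It follows that

$$\#\{\alpha:W_\alpha\le y\}\le Sy^{1+b}.\tag{8}$$

The sum $\sum_\alpha W_\alpha^\tau|\theta^\alpha|/\sqrt{\alpha!}$ factorizes over columns. Put $s_l=\sum_kk^\tau|\theta_{kl}|$. For nonnegative $y_k$, the multinomial theorem gives

$$\sum_{|\alpha|=j}\frac{y^\alpha}{\sqrt{\alpha!}}\le\frac{(\sum_ky_k)^j}{\sqrt{j!}}.$$

A column $l\le l_0$ therefore contributes at most $\sum_j(2s_l)^j/\sqrt{j!}\le\sqrt2e^{4s_l^2}$, by Cauchy–Schwarz. A column $l>l_0$ contributes at most $\sum_j(l^\tau s_l^2)^j/\sqrt{(2j)!}\le e^{l^\tau s_l^2}$. Since $\sum_ll^\tau s_l^2\le r^2$,

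$$\sum_\alpha W_\alpha^\tau|x_\alpha(P)|\le\Lambda:=2^{l_0/2}N^{4b^2}.\tag{9}$$

*Step 3: rounding.* Let $y=(N^{10b}/\delta^2)^{1/(1+2\tau)}\le N^3$ and $\eta=y^{-1-\tau}$. Round each $x_\alpha$ toward zero to a multiple of $\eta$. Apply (8) to the indices with $W_\alpha\le y$ and (9) to the others. The number of nonzero rounded entries is at most

$$Sy^{1+b}+\Lambda y^{-\tau}/\eta=y(Sy^b+\Lambda)\le yN^{4b}.$$

The squared rounding error is at most

$$\eta^2Sy^{1+b}+\eta\Lambda y^{-\tau}\le\eta^2yN^{4b}=\delta^2N^{-6b}.$$

A nonzero entry has $W_\alpha\le(\Lambda/\eta)^{1/\tau}$ and size at most $\Lambda$. It thus has $N^{O(1)}$ possible positions and values. Rounding therefore divides $\mathcal P$ into at most $\exp(CyN^{4b}\ln N)$ classes, and within a class $\|L_P-L_{P'}\|_{L^2(\gamma)}\le2\delta N^{-3b}$.

*Step 4: Hellinger distance.* By Jensen's inequality, $L_P(z)\ge\exp(\langle m,z\rangle-r^2/2)$, where $m$ is the mean of $P$ and $\|m\|_2\le r$. So $L_P\ge N^{-3b}$ outside a set of $\gamma$-measure at most $N^{-2}$. On that set, use $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ and Cauchy–Schwarz. Within a class, this gives

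$$H^2(P,P')\le N^{3b}\|L_P-L_{P'}\|^2_{L^2(\gamma)}+N^{-1}\|L_P-L_{P'}\|_{L^2(\gamma)}\le6\delta^2N^{-3b}.$$

Finally, classify $\nu\in\mathcal M$ by the classes of its pieces and by the square roots of their masses, rounded to multiples of $\delta N^{-b}$. By subadditivity, each resulting class has $H$-diameter at most $C\delta N^{-b}\le\delta$. Choosing one element of each class gives the net. ∎

**Proof of Lemma 3.** Where $|q^\circ-1/2|>\Delta/48$, we have $\Phi\le48f^2/\Delta$. The set

$$E=\{z:|z_{kl}|^2\le2\ln(Nk^2l^2)\text{ for all }k,l\}$$

has $\gamma(E^c)\le3/N$. It remains to integrate over $E'=E\cap\{|q^\circ-1/2|\le\Delta/48\}$. The function $\ell=\ln L_{\nu^\circ}$ is convex, and $|\ell|\le6|q^\circ-1/2|\le\Delta/8$ on $E'$.

*Step 1: a large partial derivative.* For $z\in E'$, convexity gives

$$\langle z,\nabla\ell(z)\rangle\ge\ell(z)-\ell(0)\ge\Delta/8.$$

We have $\nabla\ell(z)=\mathbb E_z\theta$, where $\mathbb E_z$ refers to the probability measure proportional to $e^{\langle\theta,z\rangle-\|\theta\|_2^2/2}d\nu^\circ$. Put $\chi_l=\langle\theta_{\cdot l},z_{\cdot l}\rangle$. Symmetry gives $\mathbb E_z\chi_l=\mathbb E_z[\chi_l\tanh\chi_l]\le\mathbb E_z\chi_l^2$.

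On $E$ we have $|z_{kl}|\le C\sqrt{\ln N}\,k^{\kappa/2}l^{\kappa/4}$. Since $\|\theta\|_{(\kappa)}\le V$,

$$\sum_{l>l_1}\mathbb E_z\chi_l\le CV^2l_1^{-\kappa/2}\ln N,\qquad\sum_{l\le l_1}\sum_{k>k_1}|z_{kl}\,\mathbb E_z\theta_{kl}|\le CVl_1k_1^{-\kappa/2}\sqrt{\ln N}.$$

Choose $l_1$ and then $k_1$, both at most $(\ln N)^C$, so that each bound is at most $\Delta/32$. Then

$$\sum_{k\le k_1,\,l\le l_1}z_{kl}\,\partial_{kl}\ell(z)\ge\Delta/16.$$

These coordinates satisfy $|z_{kl}|\le x_0:=C\sqrt{\ln N}$. So at every $z\in E'$, one of them has $|\partial_{kl}\ell(z)|\ge\sigma:=(\ln N)^{-C'}$.

*Step 2: integration along lines.* Fix such an index $(k,l)$. Hold the other coordinates fixed and write $x=z_{kl}$. Cover $[-x_0,x_0]$ by consecutive unit intervals $J$, and let $f_J=\sup_J|f|$.

By convexity, $\{\ell'\ge\sigma\}$ and $\{\ell'\le-\sigma\}$ are intervals. Hence $\{|\ell|\le6f_J,\ |\ell'|\ge\sigma\}$ has length at most $24f_J/\sigma$, and

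$$\int_J\Phi\,\mathbb I\{z\in E',\ |\ell'|\ge\sigma\}\,dx\le24f_J^2/\sigma.\tag{10}$$

For measures on $\Theta$, the derivatives in $x$ satisfy $|L^{(j)}|\le V^jL$. The chain rule then gives $|f^{(m)}|\le C_mV^m$. On an interval of length $\eta\le1$, the function $f$ is within $C_m(\eta V)^m$ of a polynomial of degree less than $m$. Equivalence of norms on such polynomials yields

$$f_J^2\le C_m\Big(\eta^{-1}\int_Jf^2dx+(\eta V)^{2m}\Big).$$

Take $\eta=N^{-b/2}$ and $m=\lceil2/b\rceil$, so that the last term is $O(1/N)$.

The normal density varies on $J$ by a factor of at most $e^{x_0+1}$. Insert this density in (10), sum over $J$, and integrate over the other coordinates. Summing over $(k,l)$ gives

$$\int_{E'}\Phi\,d\gamma\le Ck_1l_1e^{x_0}\sigma^{-1}\Big(N^{b/2}\int f^2d\gamma+N^{-1}\Big).$$

The prefactor is $N^{o(1)}$, which proves the lemma. ∎

**Proof of Lemma 4.** Multiply the columns of both $\theta$ and $G$ by one sequence of independent random signs. This changes no $q(Z)$ with $q\in\mathcal F_N$. It makes the law of $\theta$ given $Y$ symmetric, and it makes $R^\circ$ the Bayes risk. Put

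$$p_0=\mathbb P(Y=0)\ge\Delta/2,\qquad q^*(Z)=\mathbb E[Y\mid Z],\qquad e(q)=\mathbb E(q(Z)-q^*(Z))^2.$$

*Step 1: approximation.* Let $\nu_s=p_0^{-1}\mathbb P(Y=1,\ \|\theta\|_2\le\rho_0,\ \theta\in\cdot\,)$. Let $\nu_0\in\mathcal M$ be its image under $\theta\mapsto\theta-\theta^{>n}$. By (3), this map moves points by at most $VN^{-3}$. The squared Hellinger distance between $N(\theta,I)$ and $N(\theta',I)$ is at most $\|\theta-\theta'\|_2^2/4$, so $H^2(\nu_0,\nu_s)\le CN^{-4}$.

Also $L_{\nu_s}(0)\le1-\Delta/2$. For large $N$, the measure $\nu^\circ=\nu_0+\nu_+$ therefore satisfies $L_{\nu^\circ}(0)\le1-\Delta/4$.

Take $q=q_{\nu+\nu_+}$ with $\nu\in\mathcal M$. By Lemma 1 and (5), the event $\{\|\theta\|_2>\rho_0\}$ contributes at most $2N^{-8}$ to $\mathbb E(Y-q)^2$. Its complement contributes

$$\mathcal B(q)=p_0\int\{q^2+(1-q)^2L_{\nu_s}\}\,d\gamma=\mathcal B(q_{\nu_s})+p_0\int(q-q_{\nu_s})^2(1+L_{\nu_s})\,d\gamma.$$

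The same identity shows that $\mathbb E(Y-q^*)^2\ge\mathcal B(q^*)\ge\mathcal B(q_{\nu_s})$. For $x,y\ge0$, the inequality $(\sqrt x+\sqrt y)^2\le(1+x)(1+y)$ gives

$$\Big(\frac x{1+x}-\frac y{1+y}\Big)^2(1+x)\le(\sqrt x-\sqrt y)^2.$$

Since $\nu_+$ has mass $O(N^{-4})$, we conclude that

$$e(q)\le2N^{-8}+H^2(\nu+\nu_+,\nu_s)\le2H^2(\nu,\nu_0)+CN^{-4}.$$

Thus $q^\circ=q_{\nu^\circ}$ has $e(q^\circ)\le CN^{-4}$, and some $q_1\in\mathcal F_N$ has $e(q_1)\le CN^{-a_\kappa}$.

*Step 2: least squares.* Let $D_q=(Y-\bar g_q)^2-(Y-\bar g_{q_1})^2$. Then $|D_q|\le1$, and

$$\mathbb ED_q\ge e(q)-e(q_1)-4\omega,\qquad\mathbb ED_q^2\le16\{e(q)+e(q_1)+2\omega\}.$$

Put $x=N^{-1}\ln(|\mathcal F_N|/\varphi)$. The sample mean of $D_{\hat q}$ is nonpositive. By Bernstein's inequality and a union bound, with probability $1-\varphi$ the choice $q=\hat q$ satisfies $\mathbb ED_q\le\sqrt{2x\,\mathbb ED_q^2}+2x$. Solving for $e(\hat q)$ and using (6),

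$$e(\hat q)\le C\{N^{\zeta/2-a}+N^{-1}\ln(1/\varphi)+\omega\}.\tag{11}$$

*Step 3: classification.* Fix $q\in\mathcal F_N$, and define $f=q-q^\circ$ and $\Phi$ as in Lemma 3. Let $h,h^\circ,h^*$ threshold $q,q^\circ,q^*$ at $1/2$. Then

$$\begin{aligned}\mathbb P(h(Z)\ne Y)-R^\circ&=\mathbb E[(2q^*-1)(h^*-h)]\\&\le\mathbb E[(2q^\circ-1)(h^\circ-h)]+2\mathbb E|q^*-q^\circ|\\&\le2\mathbb E\Phi+CN^{-2}.\end{aligned}$$

Where $q^\circ>3/4$, we have $\Phi\le4f^2$. Elsewhere $\Phi\le4\Phi(1-q^\circ)\le4\Phi(1-q^*)+2|q^*-q^\circ|$. Moreover,

$$\mathbb E[\Phi(1-q^*)]=p_0\int\Phi\,d\gamma,\qquad p_0\int f^2d\gamma\le\mathbb Ef^2\le2e(q)+2e(q^\circ).$$

Lemma 3 with $b=\zeta/2$ bounds the excess risk by $CN^{\zeta/2}(e(q)+N^{-1})$. Replacing $h(Z)$ by $\mathbb I\{g_q(X)>1/2\}$ costs at most $\omega$. Now apply (11). ∎

**Proof of Lemma 5.** Here $N$ is fixed and $T\to\infty$. For $T\ge2n$, the vectors $\psi_1,\dots,\psi_n$ exist, and $\mathcal F_N$ does not depend on $T$.

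*Step 1: construction.* For an integer $s$, divide the first $2s^2$ curves into $s$ blocks of length $2s$. Let $D_j$ be the sum over the first half of block $j$ minus the sum over its second half, divided by $\sqrt{2s}$. Put

$$\hat c=\frac1s\sum_{j\le s}D_j\otimes D_j,\qquad\tilde Q=Q+\sum_{k\le n}\|\xi_k\|^2+\operatorname{tr}\hat c.$$

Let $B$ be the Gram matrix of $\xi_1,\dots,\xi_n,D_1,\dots,D_s$. Both $B$ and $\tilde Q$ are linear in $\tilde{\mathbf x}$. Also, $\tilde Q^{1/2}$ is a seminorm of the series, and $\operatorname{tr}B\le s\tilde Q$.

Let $(\hat\lambda_l,\hat\phi_l)$ be the eigenpairs of $\hat c$, in decreasing order, with the eigenvalues padded by zeros. Let $\mathcal K_s$ be the set of Gram matrices of $n+s$ elements of $\mathbb H$ such that $\operatorname{tr}B\le s(s+1)$ and $\hat\lambda_l-\hat\lambda_{l+1}\ge1/s$ for $l\le\min(n,d)$. This set is compact.

If $w_l$ is the $l$th unit eigenvector of $(\langle D_i,D_j\rangle)_{i,j}$, then on $\mathcal K_s$,

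$$\hat Z_{kl}:=\hat\lambda_l^{-1/2}\langle\xi_k,\hat\phi_l\rangle=\pm\frac{\sum_jw_{lj}\langle\xi_k,D_j\rangle}{\sqrt s\,\hat\lambda_l},$$

with one sign for each $l$. Since $q$ is sign-invariant, $q(\hat Z)$ is a continuous function of $B\in\mathcal K_s$. Choose a one-hidden-layer ReLU network $g_q^\circ$ within $1/s$ of it on $\mathcal K_s$, and set

$$g_q=g_q^\circ(B)+C_s(\tilde Q-s)_+.$$

The function $g_q^\circ$ grows at most linearly in $\operatorname{tr}B\le s\tilde Q$. We can thus choose $C_s>0$ so that $g_q\ge1$ whenever $\tilde Q\ge s+1$.

Let $s=s(T)$ be the largest integer $s\le(\ln T)/4$ for which all these networks have at most $T-1$ units. If there is none, or if $T<2n$, put $g_q=0$. For given $s$ the widths do not depend on $T$, so $s(T)\to\infty$.

*Step 2: the noise.* For $j\ge1$, we have $\mathbb E[\epsilon_0\otimes\epsilon_j]=\mathbb E[\epsilon_0\otimes(\epsilon_j-\epsilon_j^j)]$. By Assumption 1, the autocovariances are therefore summable in trace norm. This gives $\mathbb E\|\sum_ta_t\epsilon_t\|^2\le C\sum_ta_t^2$ for all real weights $a_t$, so $\tilde Q(\epsilon)=O_P(1)$.

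By the invariance principle, $(Z_{kl}(\epsilon))_{kl\le n}$ converges in law to a standard normal vector. We can therefore couple $G$ with $\epsilon$, independently of $\mu$, so that $Z_{kl}(\epsilon)-G_{kl}=o_P(1)$ for $kl\le n$.

Next we show that $\hat c(\epsilon)\to c_\epsilon$ in probability. For fixed $J$, the vector $(D_1(\epsilon),\dots,D_J(\epsilon))$ converges in law to independent $N(0,c_\epsilon)$ elements as $s\to\infty$. Dominated convergence gives $\mathbb E\|D_1(\epsilon)\|^2\to\operatorname{tr}c_\epsilon$, so the squared norms are uniformly integrable. Consequently,

$$\limsup_{s\to\infty}\mathbb E\Big\|\frac1J\sum_{j\le J}D_j(\epsilon)\otimes D_j(\epsilon)-c_\epsilon\Big\|_{HS}\le CJ^{-1/2}.$$

Divide the $s$ blocks into groups of $J$. The leftover blocks contribute $O(J/s)$, so by stationarity the same bound holds for $\hat c(\epsilon)$. Now let $J\to\infty$.

*Step 3: the signals.* All estimates below are uniform over $\mu$ in the stated case.

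(a) *Suppose $\tilde Q(\mu)\ge4s$.* This case includes every strong $\mu$. With probability tending to one, $\tilde Q(X)\ge s+1$, and hence $g_q\ge1$. If $\mu$ is regular, then $\rho(\mu)^2\ge\tilde Q(\mu)/(3\lambda_1)\to\infty$. So whether or not $\mu$ is regular, $\theta$ eventually has a coordinate of size at least $2u$ with $kl\le n_1$. By (5), $q(Z)\ge1-N^{-4}$ except with probability $N^{-8}$.

(b) *Suppose $\mu$ is regular and $\tilde Q(\mu)<4s$.* Since $\tilde Q(\mu)\ge\lambda_l\theta_{kl}^2$ for $kl\le n_1$, Lemma 1 gives $\rho=O(\sqrt s)$. Therefore

$$\max_j\|D_j(\mu)\|\le\sqrt{2s\lambda_1/T}\,v(\mu)\to0,$$

and $\hat c(X)\to c_\epsilon$ in probability. By Assumption 2, the gap conditions in $\mathcal K_s$ hold with probability tending to one. After a choice of signs, the first $\min(n,d)$ eigenpairs converge. Hence

$$\hat Z_{kl}=Z_{kl}+(1+\rho)\,o_P(1),\qquad kl\le n.$$

If $\rho\ge2\rho_0$, take the coordinate supplied by Lemma 1. With probability tending to one, both $|Z_{kl}|$ and $|\hat Z_{kl}|$ are at least $\rho/(4n_1)-|G_{kl}|\ge2u-|G_{kl}|$. Given the gap conditions, either $\tilde Q(X)\ge s+1$ and $g_q\ge1$, or $B\in\mathcal K_s$ and $g_q\ge q(\hat Z)-1/s$. So both $g_q$ and $q(Z)$ are at least $1-N^{-4}-1/s$, except with probability $N^{-8}+o(1)$.

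If $\rho<2\rho_0$, then $\tilde Q(X)=O_P(1)$. Since $q$ is Lipschitz, $g_q=q(Z)+o_P(1)$. The function $q$ is analytic and nonconstant, so $\gamma(q=1/2)=0$. By Cauchy–Schwarz,

$$\mathbb P(|q(Z)-\tfrac12|\le t)\le e^{2\rho_0^2}\,\gamma(|q-\tfrac12|\le t)^{1/2}\to0\qquad(t\to0).$$

The two decisions therefore agree with probability tending to one.

The remaining signals have probability at most $\pi_T$. Hence $\limsup_T\omega\le N^{-4}+2N^{-8}<1/N$, uniformly over the prior. ∎

**Proof of Theorem 1.** By Hoeffding's inequality, $\hat R(h^{(j)})-\hat R(h^{(0)})$ differs from its conditional mean by more than $t_j$ with probability at most $2e^{-Nt_j^2/4}=\varphi/(4j^2)$. With probability at least $1-\varphi/2$, this happens for no $j\ge1$. On that event, the definition of $\hat h$ gives

$$R(\hat h)\le\min_{j\ge0}\{R(h^{(j)})+2t_j\}.\tag{12}$$

[i] Use $j=1$ and $j=2$ in (12), together with the VC bounds. The FCUSUM family has VC dimension one.

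[ii] Take $\theta$ and $G$ as in Lemma 5. Since $e^{-\rho_0^2/2}\le\Delta/2$, the hypotheses of Lemma 4 hold.

An invariant classifier in the Gaussian model is a sign-invariant function $h(Z)$. Replace it by $\max\{h(Z),\mathbb I\{|Z_{11}|\ge u\}\}$. This adds at most $N^{-8}$ to its false alarm probability, and the new classifier misses $\rho_0\mathbf e_{11}$ with probability at most $N^{-8}$. Hence $R^\circ\le R_T^*+2N^{-8}$.

By Lemmas 4 and 5, the base rule on $j$ series therefore has risk at most $R_T^*+b_j$, where

$$b_j=Cj^\zeta\{j^{-a}+j^{-1}\ln(2/\varphi)\}.$$

This holds with probability $1-\varphi/2$, provided $T\ge T_0(j)$. We set $T_0(j)=2$ for $j<N_0$.

If $T\ge T_0(N')$, the candidate $h^{(0)}$ in (12) gives (2) with no remainder. Otherwise, let $j_T$ be the largest $j\le T$ such that $T\ge T_0(i)$ for all $i\le j$. Then $j_T<N'$, and the candidate $h^{(j_T)}$ gives (2) with

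$$r_T=b_{j_T}+4\sqrt{\ln(8j_T^2/\varphi)/j_T}.$$

If $j_T<3$, this exceeds one and the bound is trivial. The sequence $j_T$ does not depend on $N$ and tends to infinity, so $r_T\to0$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $\theta=\theta(\mu)$ and $Z=Z(X)$. Then $\omega=0$ and $R^\circ=R_T^*$. ∎

**Proof of Theorem 3.** We identify $\theta$ with the mean sequence that has $\bar\mu=0$ and $\theta(\mu)=\theta$. Then $\bar X$ is independent of $(Y,Z)$ and acts only as extra randomization. In this proof, norms of functions refer to $\gamma$.

*Step 1: reduction.* Suppose that $\nu_1,\dots,\nu_J$, with $J\ge16$, are symmetric probability measures on nonzero regular signals supported on the columns $l\ge2$. Suppose also that, for a universal $c_1>0$ and all differences $D=L_{\nu_i}-L_{\nu_j}$ with $i\ne j$,

$$c_1\delta\le\|D\|_{L^2}\le\|D\|_{L^4}\le\delta/c_1,\qquad\ln J\ge c_1N\delta^2.\tag{13}$$

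We claim that this gives the lower bound $c\delta^2$.

Let $w\le1/10$ be a small constant. Under prior $j$, the label is a fair coin. Given $Y=1$, take $\theta=\pm\mathbf e_{11}$, with a fair sign, with probability $1-w$, and take $\theta\sim\nu_j$ otherwise. Then $\mathbb E[Ye^{-\rho^2/2}]\le1/3$, so Assumption 3[ii] holds. The likelihood ratio is

$$L_j=U+wL_{\nu_j},\qquad U=(1-w)e^{-1/2}\cosh z_{11}\ge\tfrac12 .$$

The Bayes rule is invariant, so the excess of $h$ over $R_T^*$ is

$$\mathcal E_j(h)=\frac12\int|L_j-1|\,\mathbb I\big\{h\ne\mathbb I\{L_j>1\}\big\}\,d\gamma.$$

Under $\gamma$, the variable $U$ is independent of the columns $l\ge2$, and its density on $[2/3,1]$ is bounded below by a universal constant. Condition on these columns, and suppose that $wL_{\nu_i}$ and $wL_{\nu_j}$ are at most $1/3$. This fails with probability at most $6w$, by Markov's inequality.

The two Bayes rules disagree when $U$ lies between $1-wL_{\nu_i}$ and $1-wL_{\nu_j}$. There $h$ must differ from one of them. Integrating the distance from $U$ to the nearer endpoint gives at least $cw^2D^2$. By Cauchy–Schwarz, for small $w$,

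$$\mathcal E_i(h)+\mathcal E_j(h)\ge cw^2\big(\|D\|_{L^2}^2-\sqrt{6w}\,\|D\|_{L^4}^2\big)\ge c'\delta^2.$$

The Kullback–Leibler divergence between the two training samples is at most

$$\frac N2\int\frac{(L_i-L_j)^2}{L_j}\,d\gamma\le\frac{Nw^2\delta^2}{c_1^2}\le\frac{\ln J}4,$$

again for small $w$. Fano's inequality, applied to the test $\arg\min_j\mathcal E_j(\hat h)$, proves the claim.

It remains to verify (13) in the three cases. For $\sigma=\nu_i-\nu_j$, identity (7) and hypercontractivity give

$$\|D\|_{L^2}^2=\iint e^{\langle\theta,\theta'\rangle}d\sigma\,d\sigma,\qquad\|D\|_{L^4}^2\le\iint e^{3\langle\theta,\theta'\rangle}d\sigma\,d\sigma.\tag{14}$$

A single change at $t\in[T/4,3T/4]$ has

$$v(\mu)^2=\frac{T^2}{t(T-t)}\sum_{k,l}l^{2\beta}\theta_{kl}^2\le9\sum_{k,l}l^{2\beta}\theta_{kl}^2 .$$

The last sum is at most $4^\beta$ for $\pm\mathbf e_{11}$ and for every signal used below. All of them are therefore regular.

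*Step 2: unknown positions.* Let $K=\lceil32N^{1/3}\rceil\le T/4$ and $t_i=\lceil T/4\rceil+(i-1)\lfloor T/(4K)\rfloor$ for $i\le2K$. Let $\theta^{(i)}$ be an upward step at $t_i$ in direction $\phi_2$, with $\|\theta^{(i)}\|_2=1$. Direct calculation gives

$$\langle\theta^{(i)},\theta^{(j)}\rangle=e^{-|x_i-x_j|},\qquad x_i=\tfrac12\ln\frac{t_i}{T-t_i}.$$

The points $x_i$ lie in an interval of length $\ln3$ and are at least $1/(4K)$ apart.

For each word $\omega$ of the packing, let $\nu_\omega$ be uniform on $\{\pm\theta^{(2i-\omega_i)}:i\le K\}$. Regard $\sigma$ as a signed measure on the points $x_i$. It has total mass zero, and its distribution function $F$ satisfies $|F|\le1/K$. Put

$$S_m=\iint e^{-2m|x-y|}\,d\sigma(x)\,d\sigma(y)\ge0.$$

Expanding $\cosh$ in (14) gives

$$\|D\|_{L^2}^2\ge S_1/2,\qquad\|D\|_{L^4}^2\le\sum_{m\ge1}9^mS_m/(2m)!.$$

The kernel $e^{-2m|x|}$ has Fourier transform $4m/(4m^2+y^2)\le4m/y^2$. Hence $S_m\le4m\int F^2\le Cm/K^2$.

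For the lower bound, $S_1=\operatorname{Var}\int O\,d\sigma$, where $O$ is the Gaussian Markov process with covariance $e^{-2|x-y|}$. Given its values at the odd-indexed points, its values at the even-indexed points are independent, with variances at least $c/K$. At least $K/8$ of these points carry weight $\pm1/K$. Thus $S_1\ge c/(8K^2)$.

So (13) holds with $\delta=1/K$, because $N\delta^2\le K$. This gives the rate $N^{-2/3}$.

*Step 3: unknown shapes.* Let $K=\lceil32N^{1/(2+4\beta)}\rceil$ and $y=K^{-1-2\beta}$. For each word $\omega$ of the packing, let $\nu_\omega$ be the law of

$$\sum_{i\le K}\pm\sqrt y\,\omega_i\,\mathbf e_{1,K+i},$$

with independent fair signs. The two integrals in (14) equal

$$x^{|\omega|}+x^{|\omega'|}-2x^{|\omega\wedge\omega'|},$$

with $x=\cosh y$ and $x=\cosh3y$ respectively. This expression lies between $(K/8)(x-1)$ and $K(x-1)x^K$. Since $Ky^2\le1$, both integrals are of order $Ky^2$.

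So (13) holds with $\delta^2=K^{-1-4\beta}$, because $N\delta^2\le K$. This gives the second rate.

*Step 4: no smoothness.* For $\beta=0$, let $\nu_j$ be uniform on $\pm\mathbf e_{1,j+1}$, for $j\le J=\lceil16e^N\rceil$. The integrals in (14) are $2(\cosh1-1)$ and $2(\cosh3-1)$. So (13) holds with $\delta=1$. ∎

**Proof of Theorem 4.** We use the slab construction of Baum [1988]. Let $D=T(T-1)/2$. The vector $b(X)=(\langle\xi_k,\xi_{k'}\rangle)_{k\le k'}\in\mathbb R^D$ is linear in $\tilde{\mathbf x}$.

This vector has a Lebesgue density. Indeed, given $\mu$ and all eigen-coordinates beyond the first $T-1$, it is a constant plus the Gram matrix of a nondegenerate square Gaussian matrix. The training vectors are therefore almost surely in general position.

Divide the positive examples into at most $\lfloor(T-1)/3\rfloor$ groups of size at most $D$. For each group, choose a nonconstant affine function $f_j$ that vanishes on that group and at no other training vector. The function

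$$(t-|f_j|)_+=(f_j+t)_+-2(f_j)_++(f_j-t)_+$$

uses three ReLU units. Hence

$$\mathbb I\Big\{\sum_j\big(t-|f_j(b(X))|\big)_+>t/2\Big\}\in\mathcal H_{1,T-1}.$$

For small $t>0$, this classifier has zero training error. As $t\to0$, the probability that it outputs $1$ on a new series tends to zero, so its risk tends to $\mathbb P(Y=1)$. ∎
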